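# A secant steplength that gives the heavy ball method conjugate gradient convergence on quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to choose the two parameters of the proximal heavy ball method from the last step and the last two gradients. We pair the spectral Conjugate Gradient formula for the inertial parameter with a new closed-form steplength, whose only other input is an arbitrary strict upper bound on the Lipschitz constant $L$ of the gradient. On every convex quadratic with a minimizer, the $(k+1)$-th iterate then lies between the $k$-th and $(k+1)$-th Conjugate Gradient iterates, with no line-search and no Hessian product. Each iterate is also the unique point with the best function value that the past information guarantees. For a polyhedral nonsmooth term, a restarted version with sufficiently loose safeguards inherits the Conjugate Gradient bounds asymptotically, provided that its limit is nondegenerate and has a positive definite reduced Hessian. Finally, on convex quadratics the same inertial formula attains the optimal order $O(1/k^2)$ even with the constant steplength $1/L$.

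**Keywords** Heavy ball method · Spectral conjugate gradient · Steplength selection · Finite termination

## 1 Introduction

This paper deals with the problem

$$\min_{x\in\mathbb R^n} f(x)\equiv f_0(x)+f_1(x),\tag{1}$$

where $\nabla f_0$ is $L$-Lipschitz continuous and $f_1$ is proper, closed and convex. Bound constrained and $\ell_1$-regularized least squares are typical examples.

The proximal Heavy-Ball method adds a multiple of the last step $s^{(k)}=x^{(k)}-x^{(k-1)}$ to the forward–backward iteration. In the algorithm Phila of Bonettini, Prato and Rebegoldi [3], with the Euclidean metric and an exact proximal operator, the next iterate is found by backtracking from

$$y^{(k)}=\operatorname{prox}_{\alpha_kf_1}\big(x^{(k)}-\alpha_k\nabla f_0(x^{(k)})+\beta_ks^{(k)}\big)\tag{2}$$

towards $x^{(k)}$. If $f_1=0$ and no backtracking occurs, this is Polyak's iteration [22]

$$x^{(k+1)}=x^{(k)}-\alpha_kg^{(k)}+\beta_ks^{(k)},\qquad g^{(k)}=\nabla f(x^{(k)}),\quad s^{(0)}=0.\tag{3}$$

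The convergence theory of Phila leaves $\alpha_k$ and $\beta_k$ almost free. This freedom is used in [3] to imitate the Conjugate Gradient (CG) method, through the formula of Perry [21] and of Birgin and Martínez [2]

$$\beta_k=\frac{\langle\alpha_kw^{(k)}-s^{(k)},g^{(k)}\rangle}{\langle s^{(k)},w^{(k)}\rangle},\qquad w^{(k)}=g^{(k)}-g^{(k-1)}.\tag{4}$$

Combined with a constant or a Barzilai–Borwein steplength [1], formula (4) performs very well in the experiments of [3]. No rate is proved there, and a spectral understanding of the parameter selection is left open. The one variant that actually reproduces CG needs a product with the Hessian.

Can the imitation be made exact with the quantities that iteration (3) already has? The classical theory does not answer this, because the CG steplength depends on the curvature along a direction that has not yet been explored.

**Contribution.** We show that it can. Fix any $\zeta>L$, take $\alpha_0=1/\zeta$, and for $k\ge1$ pair (4) with the steplength

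$$\frac1{\alpha_k}=\frac{\|g^{(k)}\|^2}{\langle g^{(k)},s^{(k)}\rangle}-\frac{\langle g^{(k)},g^{(k-1)}\rangle+\zeta\langle s^{(k)},w^{(k)}\rangle}{\langle g^{(k-1)},s^{(k)}\rangle}.\tag{5}$$

Our results, all in exact arithmetic, are the following.

1. On a convex quadratic with a minimizer, iteration (3)–(5) never breaks down, and $x^{(k+1)}$ lies on the segment joining the $k$-th and $(k+1)$-th CG iterates (Theorem 6). Every function value bound for CG therefore holds with one extra iteration, however crude $\zeta$ is. This includes the Chebyshev bound, the bounds for clustered spectra and finite termination. No other point has as good a guaranteed value, even if the whole history is used.

2. For polyhedral $f_1$, we insert the rule in Phila and restart it periodically. Suppose that the limit is nondegenerate with a positive definite reduced Hessian, and that the safeguards are loose enough. Then the CG bounds for the reduced Hessian hold asymptotically (Theorem 9). For long enough cycles the convergence is superlinear, and it is finite if $f_0$ is quadratic.

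3. On convex quadratics, formula (4) accelerates even with a constant steplength $\alpha$, although the CG orthogonality relations are then lost (Theorem 12). For $\alpha\le1/L$ the error is $O(1/(\alpha k^2))$. For any fixed $\alpha L<2$, including the value $1.99$ used in [3], each fixed relative accuracy is reached in $O(\sqrt{L/\mu})$ iterations, where $\mu$ is the smallest positive eigenvalue.

**Related work.** The closest result is that of Goujaud, Taylor and Dieuleveut [10]. Their adaptive Heavy-Ball method is instance optimal on quadratics without Hessian products, but it requires the exact optimal value. Rule (5) needs only an upper bound on $L$.

Dixon [8] and Nazareth [18] obtained quadratic termination without line-searches by adding correction vectors or a longer recurrence. For gradient steplengths without inertia, recent work achieves termination in dimension three [24]. Karimi and Vavasis [14] combine nonlinear CG with Nesterov's method, using additional evaluations to compute the steplength. Global convergence of some CG formulas with constant steplengths is studied in [6].

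Beyond quadratics, fixed parameters [11] and predetermined schedules [16] do not give the Heavy-Ball method Nesterov's rates, while randomized schedules reach $O(k^{-3/2})$ [12]. We claim no global rate in that setting.

**Paper organization.** Section 2 recalls the facts that we need. Section 3 describes the algorithm, Sect. 4 contains the analysis, and Sect. 5 lists what remains open.

## 2 Preliminaries

### 2.1 Notations

We write $\|x\|_M^2=\langle x,Mx\rangle$, $P_T$ for the orthogonal projector onto a subspace $T$, and $\operatorname{ri}$ for the relative interior. For $k\ge1$ we set

$$S_k=\langle s^{(k)},w^{(k)}\rangle,\qquad \eta_k=-\langle g^{(k)},s^{(k)}\rangle,\qquad E_k=-\langle g^{(k-1)},s^{(k)}\rangle=S_k+\eta_k.\tag{6}$$

For a positive semidefinite $A$, let $\nu(A)$ be the number of its distinct positive eigenvalues, and let

$$\varepsilon_k(A)=\min_{\deg p\le k,\ p(0)=1}\ \max\{|p(\lambda)|:\lambda>0\text{ is an eigenvalue of }A\}.$$

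Then $\varepsilon_k(A)<1$ for $k\ge1$, and $\varepsilon_k(A)=0$ for $k\ge\nu(A)$.

### 2.2 Conjugate gradients and polyhedral functions

Quadratic problems are described by the following assumption.

**[Q]** $f_1=0$ and $f(x)=\frac12\langle x,Ax\rangle-\langle b,x\rangle$. The matrix $A$ is symmetric positive semidefinite, its positive eigenvalues lie in $[\mu,L]$ with $\mu>0$, $b\in\operatorname{range}A$, and $g^{(0)}\neq0$.

Under [Q], let $x^*$ be the minimizer closest to $x^{(0)}$, $f^*=f(x^*)$ and $R=\|x^{(0)}-x^*\|$. All iterates below stay in $x^*+\operatorname{range}A$, and $A$ is positive definite on its range.

Let $\mathcal K_j=\operatorname{span}\{g^{(0)},\dots,A^{j-1}g^{(0)}\}$, with $\mathcal K_0=\{0\}$, and let $\bar k=\max_j\dim\mathcal K_j\le\nu(A)$. The CG iterate $z^{(j)}$ is the minimizer of $f$ over $x^{(0)}+\mathcal K_j$. It satisfies [19, 20, 22]

$$\frac{\|z^{(j)}-x^*\|_A}{\|x^{(0)}-x^*\|_A}\le\varepsilon_j(A)\le2\left(\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\right)^{j},\qquad f(z^{(j)})-f^*\le\frac{LR^2}{2(2j+1)^2}.\tag{7}$$

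In high dimension, the order $LR^2/j^2$ is optimal among deterministic first order methods [19].

**Lemma 1** *Assume [Q], and let $B$ be symmetric positive definite and commute with $A$. Let $u^{(j)}$ minimize $\|u-x^*\|_{AB}$ over $x^{(0)}+\mathcal K_j$, and set $r^{(j)}=\nabla f(u^{(j)})\in\mathcal K_{j+1}$. Then $Br^{(j)}\perp\mathcal K_j$, and $r^{(j)}\ne0$ exactly when $j<\bar k$. For $j<\bar k$,*

$$u^{(j+1)}=u^{(j)}-a_jr^{(j)}+b_j(u^{(j)}-u^{(j-1)}),\tag{8}$$

*where $b_0=0$, $1/L\le a_j\le1/\mu$ and $0\le b_j\le L/\mu$.*

*Proof* These are the CG iterates for the inner product $\langle\cdot,B\cdot\rangle$, in which $A$ is self-adjoint. By [13], the orthogonality and termination statements hold, and $u^{(j+1)}=u^{(j)}+a_jp^{(j)}$ with $p^{(0)}=-r^{(0)}$ and

$$p^{(j)}=-r^{(j)}+\frac{\|r^{(j)}\|_B^2}{\|r^{(j-1)}\|_B^2}p^{(j-1)},\qquad a_j=\frac{\|r^{(j)}\|_B^2}{\|p^{(j)}\|_{AB}^2}.$$

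The vector $p^{(j-1)}$ is $B$-orthogonal to $r^{(j)}$ and $AB$-orthogonal to $p^{(j)}$. Hence $\|p^{(j)}\|_B\ge\|r^{(j)}\|_B$ and $\|p^{(j)}\|_{AB}\le\|r^{(j)}\|_{AB}$, which gives the bounds on $a_j$.

Put $e_j=\|u^{(j)}-x^*\|_{AB}^2$. Then $e_j-e_{j+1}=a_j\|r^{(j)}\|_B^2\ge(\mu/L)e_j$. For $j\ge1$, (8) holds with $b_j=(e_j-e_{j+1})/(e_{j-1}-e_j)\in[0,L/\mu]$. □

**Lemma 2** *Let $f_1$ be a proper polyhedral convex function, $C=\partial f_1(x^*)$ and $u^*\in\operatorname{ri}C$. Set $N=\operatorname{span}(C-u^*)$ and $T=N^\perp$. There is $\epsilon>0$ such that, for all $t\in T$ and $v\in N$ of norm at most $\epsilon$,*

$$f_1(x^*+t)=f_1(x^*)+\langle u^*,t\rangle,\qquad\partial f_1(x^*+t)=C,\qquad u^*+v\in C.$$

*Proof* Near $x^*$, the inactive affine pieces and constraints of $f_1$ can be dropped. By [23, Theorem 23.10] we then have $f_1(x^*+d)=f_1(x^*)+\sup_{u\in C}\langle u,d\rangle$ for all small $d$. If $d\in T$, every $u\in C$ attains the supremum, which proves the first two claims. The third is the definition of relative interior. □

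## 3 The algorithm

Algorithm 1 is Phila, with the Euclidean metric and an exact proximal operator, equipped with rules (4)–(5). Only STEP 1 is new.

Following the idea of [3], when $f_1\ne0$ we let $g^{(k)}$ be the element of least norm of $\partial f(x^{(k)})=\nabla f_0(x^{(k)})+\partial f_1(x^{(k)})$. It exists for polyhedral $f_1$, and it is computed componentwise for box constraints and for the $\ell_1$ norm.

STEP 1 uses (4)–(5) whenever they are admissible. Otherwise, and in any case after $m$ iterations, it restarts with a forward–backward step. A *cycle* consists of a restart and the iterations that follow it before the next restart. STEPS 2–4 are the proximal step and the line-search of [3].

> **Algorithm 1**
>
> INPUT: $x^{(0)}\in\operatorname{dom}f_1$, $\zeta>L$, an integer $m\ge2$, $\delta,\sigma\in(0,1)$, $\gamma,\beta_{max}>0$, $0<\alpha_{min}\le1/\zeta\le\alpha_{max}$.
>
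> SET $s^{(0)}=0$ and $j=m$. FOR $k=0,1,\dots$
>
> STEP 1. IF $j<m$, $S_k>0$, $\eta_k>0$ and the right-hand side of (5) lies in $[1/\alpha_{max},1/\alpha_{min}]$, define $\alpha_k$ by (5), let $\beta_k$ be the projection of (4) onto $[0,\beta_{max}]$, and increase $j$ by one. ELSE restart: set $\alpha_k=1/\zeta$, $\beta_k=0$, $j=1$.
>
> STEP 2. Compute $y^{(k)}$ by (2), and set $d^{(k)}=y^{(k)}-x^{(k)}$ and
> $$\Delta_k=\Big\langle\nabla f_0(x^{(k)})-\frac{\beta_k}{\alpha_k}s^{(k)},d^{(k)}\Big\rangle+\frac{\|d^{(k)}\|^2}{2\alpha_k}+f_1(y^{(k)})-f_1(x^{(k)}).$$
>
> STEP 3. With $\Psi_k(\lambda)=f(x^{(k)}+\lambda d^{(k)})+\frac\gamma2\|\lambda d^{(k)}\|^2$, find the largest $\lambda_k\in\{1,\delta,\delta^2,\dots\}$ such that
> $$\min\{\Psi_k(\lambda_k),\Psi_k(1)\}\le f(x^{(k)})+\tfrac\gamma2\|s^{(k)}\|^2+\sigma\lambda_k\Delta_k.$$
>
> STEP 4. IF $\Psi_k(1)\le\Psi_k(\lambda_k)$, set $x^{(k+1)}=y^{(k)}$. ELSE set $x^{(k+1)}=x^{(k)}+\lambda_kd^{(k)}$.

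In particular, the full step $x^{(k+1)}=y^{(k)}$ is taken whenever

$$f(y^{(k)})+\tfrac\gamma2\|d^{(k)}\|^2\le f(x^{(k)})+\sigma\Delta_k.\tag{9}$$

**Remark 3** (Related work) On quadratics, the points generated by (3)–(5) turn out to be known in other forms. They are the Radau–Lanczos approximations with node $\zeta$ of [9]. The model $U_k$ in the proof of Theorem 6 is the one that the symmetric rank-one update [20, Sect. 6.2] builds from $\zeta I$ with full memory. Pipelined CG methods [5] also use the fact that a shifted Krylov basis obeys the same recurrence as the original one.

To our knowledge, what is new is that these points satisfy (3) with exactly the inertial parameter (4), and with an explicit steplength that needs no auxiliary sequence. In the composite case we combine this with the classical ideas of face identification [15, 17] and restarted CG [4].

## 4 Convergence analysis

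For composite problems we assume the following.

- **[A1]** $f_1$ is a proper polyhedral convex function.
- **[A2]** $\nabla f_0$ is $L$-Lipschitz continuous on $\mathbb R^n$, and $f$ is bounded from below.

Since $\alpha_k$ and $\beta_k$ stay in the intervals required by Phila, global convergence is inherited.

**Theorem 4** [3, Lemma 12, Proposition 15, Theorem 13] *Under [A1]–[A2], STEP 3 terminates and $f(x^{(k)})+\frac\gamma2\|s^{(k)}\|^2$ is nonincreasing. Suppose that the iterates are bounded and that $(x,\rho)\mapsto f(x)+\rho^2/2$ is a Kurdyka–Łojasiewicz function, which holds for semialgebraic $f$. Then the iterates converge to a stationary point of $f$.*

Our rates start from a geometric reading of (4): it makes the new gradient orthogonal to the previous step.

**Lemma 5** *Assume [Q], $S_k>0$, and let $x^{(k+1)}$ be given by (3). Then (4) holds if and only if $\langle g^{(k+1)},s^{(k)}\rangle=0$.*

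*Proof* We have $g^{(k+1)}=g^{(k)}+As^{(k+1)}$ and $As^{(k)}=w^{(k)}$. Hence

$$\langle g^{(k+1)},s^{(k)}\rangle=\langle g^{(k)},s^{(k)}\rangle-\alpha_k\langle g^{(k)},w^{(k)}\rangle+\beta_kS_k.\qquad\square$$

### 4.1 Quadratic problems

The main result of the paper is the following.

**Theorem 6** *Assume [Q], and let $\zeta>L$. Run (3) with $\alpha_0=1/\zeta$, and with (4)–(5) for $k\ge1$.*

*(i) For $1\le k\le\bar k$ the parameters are well defined, with $S_k>0$, $\eta_k>0$, $\alpha_k\in[1/L,1/\mu]$ and $\beta_k\in[0,L/\mu]$. Moreover, $x^{(\bar k+1)}=x^*$ and*

$$f(x^{(k)})-f(x^{(k+1)})\ge\tfrac\mu2\|s^{(k+1)}\|^2>0,\qquad0\le k\le\bar k.\tag{10}$$

*(ii) For $0\le k\le\bar k$, the point $x^{(k+1)}$ lies on the segment $[z^{(k)},z^{(k+1)}]$, and*

$$f(z^{(k+1)})\le f(x^{(k+1)})\le f(z^{(k)})-\frac{\|\nabla f(z^{(k)})\|^2}{2\zeta}.\tag{11}$$

*In particular, (7) holds with $x^{(j+1)}$ in place of $z^{(j)}$.*

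*(iii) For $0\le k\le\bar k$, let $\mathcal Q_k$ be the set of convex quadratics with Hessian $\preceq\zeta I$ that have the same values and gradients as $f$ at $x^{(0)},\dots,x^{(k)}$. Then $x^{(k+1)}$ is the unique minimizer over $\mathbb R^n$ of $x\mapsto\sup_{q\in\mathcal Q_k}q(x)$.*

The proof identifies the iterates with gradient steps taken from a hidden CG sequence, which the method never computes.

**Proposition 7** *In the setting of Theorem 6, apply Lemma 1 with $B=I-A/\zeta$. Then iteration (3)–(5) is well defined up to $x^{(\bar k+1)}$, and for $1\le k\le\bar k+1$*

$$x^{(k)}=u^{(k-1)}-\tfrac1\zeta r^{(k-1)},\qquad g^{(k)}=Br^{(k-1)}\perp\mathcal K_{k-1},\qquad\eta_k=\tfrac1\zeta\|r^{(k-1)}\|_B^2.\tag{12}$$

*For $1\le k\le\bar k$ we have $S_k>0$, $\eta_k>0$, $\alpha_k=a_{k-1}$ and $\beta_k=b_{k-1}$.*

*Proof* We *define* $x^{(k)}$, $k\ge1$, by the first formula in (12), and show that this sequence satisfies (3)–(5). Since these relations determine the sequence, the claim follows.

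First, $x^{(1)}=x^{(0)}-g^{(0)}/\zeta$, as required. In general,

$$x^{(k)}\in x^{(0)}+\mathcal K_k,\qquad x^{(k)}-x^*=B(u^{(k-1)}-x^*).\tag{13}$$

Hence $g^{(k)}=Br^{(k-1)}$, which is orthogonal to $\mathcal K_{k-1}$ by Lemma 1. Moreover,

$$s^{(k)}=-\tfrac1\zeta r^{(k-1)}+(u^{(k-1)}-x^{(k-1)}),$$

and the vector in parentheses belongs to $\mathcal K_{k-1}$. Taking the inner product with $g^{(k)}$ gives the formula for $\eta_k$.

Now let $1\le k\le\bar k$, and write $\alpha=a_{k-1}$, $\beta=b_{k-1}$. Since $r^{(k-1)}\ne0$, we have $\eta_k>0$. Thus $s^{(k)}\ne0$, $S_k>0$ and $E_k>0$.

Subtract $x^*$ from (8) with $j=k-1$ and multiply by $B$. By (13), the result is (3) with parameters $\alpha$ and $\beta$. For $k=1$ the inertial term vanishes because $b_0=0$. Since $s^{(k)}\in\mathcal K_k\perp g^{(k+1)}$, Lemma 5 gives (4), which we write as

$$(1+\beta)S_k=E_k+\alpha\big(\|g^{(k)}\|^2-\langle g^{(k)},g^{(k-1)}\rangle\big).\tag{14}$$

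A second equation comes from the residuals. By (8) and $Ar^{(k-1)}=\zeta(r^{(k-1)}-g^{(k)})$,

$$r^{(k)}=(1+\beta-\alpha\zeta)r^{(k-1)}+\alpha\zeta g^{(k)}-\beta r^{(k-2)},$$

where the last term is absent for $k=1$. Take the inner product with $g^{(k)}=Br^{(k-1)}$. Distinct residuals are $B$-orthogonal, so after dividing by $\zeta$ we get

$$(1+\beta-\alpha\zeta)\eta_k+\alpha\|g^{(k)}\|^2=0.\tag{15}$$

Eliminating $1+\beta$ between (14) and (15), and using $E_k=S_k+\eta_k$, we obtain

$$\frac{E_k}{\alpha}=\zeta S_k+\langle g^{(k)},g^{(k-1)}\rangle-\frac{E_k}{\eta_k}\|g^{(k)}\|^2.$$

By (6), this is (5). □

*Proof of Theorem 6* (i) Lemma 1 and Proposition 7 give the claims on the parameters, and $x^{(\bar k+1)}=u^{(\bar k)}=x^*$. Furthermore,

$$f(x^{(k)})-f(x^{(k+1)})=\eta_{k+1}+\tfrac12\|s^{(k+1)}\|_A^2,\qquad\eta_{k+1}\ge0.$$

The step $s^{(k+1)}$ is nonzero for $k<\bar k$ because $\eta_{k+1}>0$, and for $k=\bar k$ because $g^{(\bar k)}\ne0$. This proves (10).

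(ii) For every $u$,

$$\tfrac12\|u-x^*\|_{AB}^2=f(u)-f^*-\frac{\|\nabla f(u)\|^2}{2\zeta}.\tag{16}$$

By (13), $0\prec B\preceq I$ and the minimality of $u^{(k)}$,

$$2\big(f(x^{(k+1)})-f^*\big)=\|B(u^{(k)}-x^*)\|_A^2\le\|u^{(k)}-x^*\|_{AB}^2\le\|z^{(k)}-x^*\|_{AB}^2.$$

With (16), this is the upper bound in (11). The lower bound follows from $x^{(k+1)}\in x^{(0)}+\mathcal K_{k+1}$.

For $k=\bar k$, the points $x^{(k+1)}$, $z^{(k)}$ and $z^{(k+1)}$ all equal $x^*$. For $k<\bar k$, the set $\{x\in x^{(0)}+\mathcal K_{k+1}:\nabla f(x)\perp\mathcal K_k\}$ is a line. It contains $x^{(k+1)}$ and the distinct points $z^{(k)}$, $z^{(k+1)}$. Write $x^{(k+1)}=z^{(k)}+t(z^{(k+1)}-z^{(k)})$.

The restriction $\psi$ of $f$ to this line is a strictly convex parabola with vertex at $1$. By (11), $\psi(t)<\psi(0)$, so $t>0$. Since $x^{(k)}-z^{(k)}\in\mathcal K_k$,

$$t\psi'(t)=\langle g^{(k+1)},x^{(k+1)}-z^{(k)}\rangle=-\eta_{k+1}<0,$$

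and so $t<1$.

(iii) For $1\le j\le k$ we have $s^{(j)}\in\mathcal K_j\setminus\mathcal K_{j-1}$, because $g^{(j)}\perp\mathcal K_{j-1}$ and $\eta_j>0$. Hence the affine hull of $x^{(0)},\dots,x^{(k)}$ is $X=x^{(0)}+\mathcal K_k$. Gradients of quadratics are affine, so every $q\in\mathcal Q_k$ has the same values and gradients as $f$ on all of $X$. Consequently

$$q(x)\le U_k(x):=\min_{u\in X}\Big\{f(u)+\langle\nabla f(u),x-u\rangle+\tfrac\zeta2\|x-u\|^2\Big\}=f(x)+\tfrac\zeta2\min_{u\in X}\|x-u\|_B^2.$$

The last expression shows that $U_k$ is a quadratic with Hessian between $A$ and $A+\zeta B=\zeta I$, and that it has the values and gradients of $f$ on $X$. Thus $U_k\in\mathcal Q_k$, and $U_k$ is the supremum in the statement.

To minimize $U_k$, minimize first over $x$ for fixed $u$. This gives $x=u-\nabla f(u)/\zeta$ and, by (16), the value $f^*+\frac12\|u-x^*\|_{AB}^2$. The unique best $u\in X$ is $u^{(k)}$. By (12), the unique minimizer is $x^{(k+1)}$. □

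**Example 8** Let $A=\operatorname{diag}(1,2)$, $b=0$, $\zeta=4$ and $x^{(0)}=(4,2)$. Then $x^{(1)}=(3,1)$, $(\alpha_1,\beta_1)=(5/7,0)$, $x^{(2)}=(6/7,-3/7)$, $(\alpha_2,\beta_2)=(7/10,3/25)$ and $x^{(3)}=(0,0)$.

### 4.2 Composite problems

We now consider a point $x^*$ with the following properties.

- **[A3]** $f_0$ is $C^2$ near $x^*$, and $u^*=-\nabla f_0(x^*)\in\operatorname{ri}\partial f_1(x^*)$. With $T$ as in Lemma 2, the reduced Hessian $H=P_T\nabla^2f_0(x^*)|_T$ satisfies $H\succeq\mu I$ for some $\mu\in(0,L]$.
- **[A4]** $\alpha_{max}>1/\mu$, $\beta_{max}\ge L/\mu$ and $\gamma+\sigma\zeta<\mu$.

Assumption [A4] asks that the safeguards be loose enough. The rates below do not depend on how loose they are.

**Theorem 9** *Assume [A1]–[A4], and suppose that the iterates of Algorithm 1 converge to $x^*$. Then*

$$\limsup_{k\to\infty}\|x^{(k)}-x^*\|^{1/k}\le\varepsilon_{m-1}(H)^{1/m}.\tag{17}$$

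*If $m>\nu(H)$, the convergence is R-superlinear. If in addition $f_0$ is quadratic, then $x^{(k)}=x^*$ for all large $k$.*

If $T=\{0\}$, we read $\varepsilon_{m-1}(H)$ as $0$. For $t\in T$, let

$$\phi(t)=f_0(x^*+t)-f_0(x^*)+\langle u^*,t\rangle.$$

Then $\nabla\phi(0)=0$ and $\nabla^2\phi(0)=H$. By Lemma 2, $f(x^*+t)=f(x^*)+\phi(t)$ for small $t\in T$.

**Proposition 10** *Under the assumptions of Theorem 9, there is $C_0\ge1$ such that, for all large $k$, the points $x^{(k)}$ and $y^{(k)}$ belong to $x^*+T$, and*

$$g^{(k)}=\nabla\phi(x^{(k)}-x^*),\qquad d^{(k)}=-\alpha_kg^{(k)}+\beta_ks^{(k)},\qquad\Delta_k=-\frac{\|d^{(k)}\|^2}{2\alpha_k},\tag{18}$$

$$\|x^{(k+1)}-x^*\|\le C_0\|x^{(k)}-x^*\|.\tag{19}$$

*Proof* We first show that every restart takes the full step. Strong convexity of the proximal subproblem gives $\Delta_k\le-\frac\zeta2\|d^{(k)}\|^2$. The Descent Lemma gives $f(y^{(k)})\le f(x^{(k)})+\Delta_k$. By [A4] we have $\gamma<(1-\sigma)\zeta$, so (9) holds.

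At any iteration, the argument of the proximal operator in (2) equals $x^*+\alpha_ku^*+\xi^{(k)}$, where

$$\xi^{(k)}=x^{(k)}-x^*-\alpha_k\big(\nabla f_0(x^{(k)})+u^*\big)+\beta_ks^{(k)}\to0.$$

Since $\alpha_k\ge\alpha_{min}$, Lemma 2 gives $u^*+P_N\xi^{(k)}/\alpha_k\in\partial f_1(x^*+P_T\xi^{(k)})$ for large $k$. This means that $y^{(k)}=x^*+P_T\xi^{(k)}$. The next restart therefore puts the iterate in $x^*+T$, and all later iterates remain there.

For these iterates, every element of $\partial f(x^{(k)})=\nabla f_0(x^{(k)})+C$ has $T$-component $\nabla\phi(x^{(k)}-x^*)$. By Lemma 2, one of them has zero $N$-component once $k$ is large. This proves the first formula in (18), and the other two follow by substitution.

Finally, for large $k$ we have $S_k\ge\frac\mu2\|s^{(k)}\|^2$ and $\|w^{(k)}\|\le L\|s^{(k)}\|$. By (4) and STEP 1,

$$\beta_k\|s^{(k)}\|\le\frac{2(\alpha_{max}L+1)}{\mu}\|g^{(k)}\|.$$

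Together with $\|g^{(k)}\|\le L\|x^{(k)}-x^*\|$, this gives (19). □

*Proof of Theorem 9* We consider only cycles late enough for Proposition 10 to apply. If one of their iterates equals $x^*$, so do all later ones by (19), and there is nothing to prove. This covers $T=\{0\}$.

Suppose first that $\phi(t)=\frac12\|t\|_H^2$, as is the case for quadratic $f_0$. We claim that a cycle coincides with the iteration of Theorem 6 on $T$, until it reaches the minimizer or completes $m$ steps. Indeed, by Theorem 6(i) and [A4], the tests on $S_k$, $\eta_k$ and $\alpha_k$ in STEP 1 hold strictly, and the projection leaves $\beta_k$ unchanged. By (10), (18) and $\alpha_k\ge1/\zeta$,

$$f(x^{(k)})-f(y^{(k)})\ge\tfrac\mu2\|d^{(k)}\|^2>\tfrac\gamma2\|d^{(k)}\|^2-\sigma\Delta_k,\tag{20}$$

so (9) also holds strictly. The claim follows by induction. If $m>\nu(H)$, the cycle reaches $x^*$, which proves finite termination.

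In the general case, let $k_0<k_1<\cdots$ be the restart indices, and let $\omega_i=\|x^{(k_i)}-x^*\|_H>0$ for large $i$. We show that

$$\limsup_{i\to\infty}\ \omega_{i+1}/\omega_i\le\varepsilon_{m-1}(H).\tag{21}$$

Pass to a subsequence along which the upper limit is attained and $(x^{(k_i)}-x^*)/\omega_i\to t^{(0)}$, with $\|t^{(0)}\|_H=1$. The functions $\phi(\omega_it)/\omega_i^2$ and their gradients converge to $\frac12\|t\|_H^2$ and its gradient, uniformly on bounded sets. Formulas (4)–(5), the tests in STEP 1 and inequality (9) are invariant under this rescaling.

Let $t^{(j)}$ be the iterates of Theorem 6 for the limit quadratic, started from $t^{(0)}$. Let $J$ be the smaller of $m$ and the first index with $t^{(j)}=0$. Before step $J$, the limit iteration has nonzero denominators in (4)–(5) and passes the tests strictly, by the previous case. The projection onto $[0,\beta_{max}]$ is continuous. Induction on $j\le J$ therefore shows that, for large $i$, the cycle makes at least $j$ steps, all of them full, and

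$$(x^{(k_i+j)}-x^*)/\omega_i\to t^{(j)}.$$

If $t^{(J)}\ne0$, then $J=m$, and $\omega_{i+1}/\omega_i\to\|t^{(m)}\|_H\le\varepsilon_{m-1}(H)$ by Theorem 6(ii). If $t^{(J)}=0$, applying (19) at most $m$ times gives $\omega_{i+1}/\omega_i\to0$. This proves (21).

For $k_i\le k<k_{i+1}$ we have $\|x^{(k)}-x^*\|\le C_0^m\omega_i/\sqrt\mu$ and $k<m(i+1)$. Since $\varepsilon_{m-1}(H)<1$, (21) implies (17). For $m>\nu(H)$, the right-hand side of (17) is zero. □

**Corollary 11** *Let $f_0$ be a convex quadratic, and suppose that [A1]–[A4] hold with $m>\dim T$. Then Algorithm 1 reaches $x^*$ in finitely many iterations from every $x^{(0)}\in\operatorname{dom}f_1$.*

*Proof* By Lemma 2 and the subgradient inequality,

$$f(x)-f(x^*)\ge\tfrac12\|x-x^*\|_{\nabla^2f_0}^2+\epsilon\|P_N(x-x^*)\|.$$

By [A3], the right-hand side vanishes only at $x^*$. Thus $x^*$ is the unique minimizer, and the level sets of $f$ are bounded [23, Corollary 8.7.1]. Since $f$ is semialgebraic, Theorem 4 gives $x^{(k)}\to x^*$, and Theorem 9 applies. □

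This covers bound constrained and $\ell_1$-regularized least squares problems that satisfy [A3]. Their full Hessian may be singular.

### 4.3 Constant steplength

We return to quadratics and consider (4) with $\alpha_k\equiv\alpha$. This is the variant called Phila-L in [3], when its safeguards are inactive. The iteration stops if a gradient vanishes.

**Theorem 12** *Assume [Q], and run (3)–(4) with a constant steplength $0<\alpha<2/L$. Set $\vartheta=(4-2\alpha L)/(4-\alpha L)\in(0,1)$. The iteration is well defined and decreases $f$. Moreover:*

*(i) if $\alpha\le1/L$, then*

$$f(x^{(k)})-f^*\le\frac{54R^2}{\alpha(k+1)^2};$$

*(ii) for every $\alpha<2/L$,*

$$f(x^{(k)})-f^*\le\left(\frac{4}{\vartheta^2\alpha\mu(k+1)^2}\right)^{\vartheta/(4-\vartheta)}\big(f(x^{(0)})-f^*\big).$$

By (ii), restarting every $\lceil4/(\vartheta\sqrt{\alpha\mu})\rceil$ iterations reduces the gap by a factor $\epsilon$ in $O(\sqrt{L/\mu}\log(1/\epsilon))$ iterations. The constant depends only on $\alpha L$.

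For the proof we replace $f$ by $\alpha f$, which does not change the iterates. The steplength is then $1$, and the positive eigenvalues of $A$ lie in $[\alpha\mu,\alpha L]$. We write

$$e^{(k)}=x^{(k)}-x^*,\qquad F_k=\langle g^{(k)},e^{(k)}\rangle=2\big(f(x^{(k)})-f^*\big).$$

The first step shows that (4) reduces to the formula of Dai and Yuan. The relation $E_{k+1}=\beta_kE_k$ below is their identity [7].

**Proposition 13** *As long as the iteration has not stopped, $S_k>0$ and $E_k>0$ for $k\ge1$, and*

$$\eta_k=\langle g^{(k)},g^{(k-1)}\rangle,\qquad\beta_k=\frac{\|g^{(k)}\|^2}{S_k},\qquad E_{k+1}=\beta_kE_k.\tag{22}$$

*Set $\rho_0=0$, $v^{(0)}=0$, and for $k\ge1$ set $\rho_k=\eta_k/E_k$, $v^{(k)}=s^{(k)}/E_k$. With $V_k=\|v^{(k)}\|^2$, we have $\vartheta\le1+\rho_k<2$ and, for $k\ge0$,*

$$v^{(k+1)}=v^{(k)}-\frac{g^{(k)}}{E_{k+1}},\qquad\|g^{(k)}\|^2=(1-\rho_k)E_{k+1},\tag{23}$$

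$$V_{k+1}-V_k=\frac{1+\rho_k}{E_{k+1}},\qquad F_k-F_{k+1}=(1+\rho_{k+1})E_{k+1}.\tag{24}$$

*Proof* We have $E_1=\|g^{(0)}\|^2>0$. Suppose that $E_k>0$. Then $s^{(k)}\neq0$, so $S_k>0$. By Lemma 5, or by $s^{(0)}=0$, we have $g^{(k)}\perp s^{(k-1)}$. Taking the inner product of $s^{(k)}=-g^{(k-1)}+\beta_{k-1}s^{(k-1)}$ with $g^{(k)}$ gives the first identity in (22).

The numerator of (4) is therefore $\|g^{(k)}\|^2$. Consequently

$$E_{k+1}=\|g^{(k)}\|^2+\beta_k\eta_k=\beta_k(S_k+\eta_k)=\beta_kE_k,$$

which is positive if $g^{(k)}\ne0$. This proves (22) by induction, and (23) follows.

Since $\langle g^{(k)},v^{(k)}\rangle=-\rho_k$ and $\langle g^{(k)},v^{(k+1)}\rangle=-1$, the first formula in (23) gives the first in (24). The second is the identity $F_k-F_{k+1}=-\langle g^{(k)}+g^{(k+1)},s^{(k+1)}\rangle$.

Finally, $S_k=(1-\rho_k)E_k>0$ gives $\rho_k<1$. The inequalities $-4\eta_k\le\|w^{(k)}\|^2\le\alpha LS_k$ give $\rho_k\ge-\alpha L/(4-\alpha L)=\vartheta-1$. □

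By (24), a step that reduces $F_k$ little must increase $V_k$ a lot. It remains to bound $V_k$ from above. We do this with the points $e^{(k)}+\tau v^{(k)}$, which are of the kind used in proofs of Nesterov's acceleration. Call an index $k$ *regular* if $\rho_k\ge0$.

**Proposition 14** *Let $\alpha\le1/L$. Of any two consecutive indices at least one is regular, and $F_K^2V_K\le\frac94R^2$ for every regular $K$.*

*Proof* Suppose that $\eta_j<0$, and put $\beta=\beta_j=u^2$ with $u>0$, and $c=-\eta_j/S_j>0$. By (22) and $\|w^{(j)}\|^2\le S_j$,

$$(\beta+c)S_j=\langle g^{(j)},w^{(j)}\rangle\le\|g^{(j)}\|\sqrt{S_j}=uS_j.$$

Thus $c\le u-u^2$ and $u<1$. Since $g^{(j+1)}=(I-A)g^{(j)}+\beta w^{(j)}$ and $A\preceq I$, we also have $\eta_{j+1}\ge\beta(\beta+c)S_j>0$. This proves the first claim.

Using $E_j=(1-c)S_j$ and $E_{j+1}=\beta E_j$, we further obtain

$$\frac{E_j+4\eta_j+E_{j+1}+4\eta_{j+1}}{S_j}\ge1+\beta+4\beta^2-c(5-3\beta)\ge(1-2u)(1-3u)+3u^3+u^4>0.$$

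For the last inequality, the product is negative only on $(1/3,1/2)$. There it is at least $-1/24$, while $3u^3>1/9$.

Let $K$ be regular and $0\le k<K$. Pair each nonregular index in $(k,K]$ with its successor. The pairs are disjoint and lie in $(k,K]$, so $\sum_{j=k+1}^K(E_j+4\eta_j)\ge0$. By (24), this means

$$\sum_{j=k+1}^KE_j\le\tfrac43(F_k-F_K).$$

Fix $\tau\in[0,\frac43F_K]$ and set $\tau_k=\tau+\sum_{j=k+1}^KE_j$, so that $\tau_k$ is decreasing and $\tau_k\le\frac43F_k$. We have $e^{(k+1)}+\tau_{k+1}v^{(k+1)}=e^{(k)}+\tau_kv^{(k+1)}$. Expanding the squares with (23)–(24) and summing gives

$$\|e^{(K)}+\tau v^{(K)}\|^2-R^2=\sum_{k=0}^{K-1}\frac{(1+\rho_k)\tau_k^2-2\tau_kF_k}{E_{k+1}}.\tag{25}$$

For $k\ge1$, (22) and (23) yield

$$\frac{\rho_k}{E_{k+1}}=\Big\langle\frac{g^{(k-1)}}{E_k},\frac{g^{(k)}}{E_{k+1}}\Big\rangle\le\frac{1-\rho_{k-1}}{2E_k}+\frac{1-\rho_k}{2E_{k+1}}.$$

Multiply by $\tau_k^2\le\tau_{k-1}^2$, sum, and recall that $\rho_0=0$. We get

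$$\sum_{k=0}^{K-1}\frac{\rho_k\tau_k^2}{E_{k+1}}\le\sum_{k=0}^{K-1}\frac{(1-\rho_k)\tau_k^2}{E_{k+1}}.$$

Hence the right-hand side of (25) is at most $\sum_{k<K}\tau_k(\frac32\tau_k-2F_k)/E_{k+1}\le0$. Taking $\tau=0$ and $\tau=\frac43F_K$, the triangle inequality gives $\frac43F_K\|v^{(K)}\|\le2R$. □

*Proof of Theorem 12* Proposition 13 shows that the iteration is well defined and decreases $f$. Fix $K$ with $F_K>0$. By (24) and the Cauchy–Schwarz inequality, for $p\le q$,

$$(V_q-V_p)(F_p-F_q)\ge\Big(\sum_{k=p}^{q-1}\sqrt{(1+\rho_k)(1+\rho_{k+1})}\Big)^2.\tag{26}$$

(i) Here $\vartheta\ge2/3$, so each product in (26) is at least $2/3$ by Proposition 14. For $i\ge0$, the indices $k\le K$ with $4^iF_K\le F_k<4^{i+1}F_K$ form an interval $I_i$. Let $p$ be its first element. If $I_i$ has at least two elements, let $q$ be a regular index among the last two. Then $F_p-F_q\le3F_q$, and

$$\tfrac23(q-p)^2\le3V_qF_q\le\frac{27R^2}{4F_q}.$$

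Therefore $|I_i|\le2+3.19\cdot2^{-i}R/\sqrt{F_K}$. If $I_i$ is nonempty, then $4^iF_K\le F_0\le R^2$, and so $|I_i|\le5.19\cdot2^{-i}R/\sqrt{F_K}$. Summing over $i$ gives $F_K\le108R^2/(K+1)^2$. Undoing the rescaling proves (i).

(ii) Put $W_k=F_kV_{k+1}$ and $G_k=-\langle e^{(k)},v^{(k+1)}\rangle$. By (23), $G_0=F_0/E_1$ and $G_k-G_{k-1}=F_k/E_{k+1}-E_kV_k$. Set

$$\Sigma=\sum_{k=1}^KV_k(F_{k-1}-F_k)=\sum_{k=0}^{K-1}W_k\Big(1-\frac{F_{k+1}}{F_k}\Big).$$

From (24), the bounds $\vartheta\le1+\rho_k<2$ and a summation by parts,

$$G_K\ge\frac12\sum_{k=0}^KF_k(V_{k+1}-V_k)-\frac\Sigma\vartheta=\frac{W_K+\Sigma}2-\frac\Sigma\vartheta.$$

On the other hand, $G_K\le\sqrt{W_K/(\alpha\mu)}\le W_K/4+1/(\alpha\mu)$. Thus $W_K\le4/(\alpha\mu)+(4/\vartheta-2)\Sigma$, and the same inequality holds at all earlier indices. The discrete Gronwall inequality, together with $1-t\le\log(1/t)$, gives

$$W_K\le\frac4{\alpha\mu}\Big(\frac{F_0}{F_K}\Big)^{4/\vartheta-2}.$$

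By (26) with $p=0$ and $q=K+1$, we also have $W_K\ge\vartheta^2(K+1)^2F_K/F_0$. Comparing the two bounds proves (ii). □

**Remark 15** Theorem 12 applies to Phila with its safeguards whenever $\beta_{max}\ge2/(\vartheta\alpha\mu)$ and $\gamma+\sigma/\alpha\le\vartheta\mu/2$. Indeed, (23)–(24) give $E_{k+1}\le F_{k-1}/\vartheta$ and $E_k\ge\alpha\mu F_{k-1}/2$, so $0<\beta_k\le\beta_{max}$. They also give $F_k-F_{k+1}\ge\vartheta S_{k+1}/2$. In the original scaling, this is a decrease of $f$ by at least $\vartheta\mu\|s^{(k+1)}\|^2/4$, which implies (9).

## 5 Conclusions and future work

On convex quadratics, the spectral inertial formula (4) has an exact companion steplength. With (5), the Heavy-Ball method follows CG with a delay of at most one iteration, using only the last step, the last two gradients and an upper bound on $L$. For nondegenerate problems with a polyhedral nonsmooth term, the restarted method has the same behavior asymptotically.

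Several questions remain open:

- For a constant steplength, we have not proved the $O(1/k^2)$ bound for $1/L<\alpha<2/L$, nor an accelerated linear rate without restarts.
- The Barzilai–Borwein variants of [3] are not covered, nor is a small active cap on $\beta_k$ or a nonpolyhedral regularizer such as isotropic Total Variation.
- We have run no numerical experiments. The two terms in (5) nearly cancel when $\zeta\gg L$, so the behavior of the rule in floating point arithmetic needs a separate study.
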